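# Transporting the Effect of an Unknown Plan: A Complete Criterion for Almost Every Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision rules are often deployed by someone other than the analyst, who neither knows the rule nor records everything it reads. Statistical transportability asks whether the effect of such a rule follows from source data and a few target measurements, for every source distribution at once. The analyst, however, holds one source distribution and may invert its mechanisms, as label-shift methods do. In this paper, we determine which effects are transportable from *almost every* source. We treat unknown dynamic plans with perfect recall, over finite variables, in any diagram with latent confounders where known plans would be identifiable. We give a necessary and sufficient graphical condition that can be tested in polynomial time. If it fails, the query is non-transportable at almost every source, however many values the variables have. If it holds and the variables outside the plan have enough values, the query is almost always a ratio of linear functions of the target data. No rank condition is assumed. The proof gives an exact graphical formula for the relevant ranks, and a complete criterion for the generic existence of bridge functions.

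## 1 Introduction

Much of what is known about a population was learned somewhere else. A detailed study is run in a source domain, its conclusions are needed in a target domain where decisions are made differently, and only a few variables can be recorded there. Causal diagrams make this situation tractable by stating which mechanisms the two domains share.

Pearl and Bareinboim [2011] formalized the task as *statistical transportability*: compute $P^*(\mathbf y|\mathbf x)$ from a source distribution $P(\mathbf v)$ and a target marginal $P^*(\mathbf w)$. Correa and Bareinboim [2019] (CB, for short) gave an algorithm for it based on c\*-components. They also observed that a dynamic plan is a domain change whose new mechanisms are known. Known plans are now well understood [Tian, 2008; Shpitser and Sherman, 2018; Correa and Bareinboim, 2020], and identification from marginals has been developed further [Lee and Bareinboim, 2020]. These works require a formula to be valid for all sources, including those in which a measurement is pure noise.

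Another line of work goes beyond this worst case by inverting a known mechanism. Examples are label shift [Lipton *et al.*, 2018], sparse joint shift [Chen *et al.*, 2022], instruments [Newey and Powell, 2003], proxies [Kuroki and Pearl, 2014; Miao *et al.*, 2018], and the proximal ID algorithm [Shpitser *et al.*, 2023]. These methods assume rank conditions and deduce identification. They do not determine, for a general diagram, whether the conditions can hold, or whether some other inversion succeeds when they cannot.

CB's setting suggests a sharper question, because the source is observed in full. Suppose the plan is *unknown* and only $P^*(\mathbf w)$ is seen. What can be transported from the source we actually have?

**Example 1.** In a target region, physicians choose a treatment $A$ by an unknown rule that reads baseline frailty $B$ and current severity $C$. Neither is recorded there, nor is the outcome $Y$. A registry can record $A$, an earlier exposure $I$, and a laboratory marker $M$. The shared mechanisms are

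$$I\to C\leftarrow B,\qquad C\to M,\qquad \{A,B,C\}\to Y .$$

Let $B,C$ be binary, and let all other variables except $A$ have at least four values. For almost every source, the query $P^*(y)$ behaves as follows.

- **C1** It is not determined by $P^*(a,m)$.
- **C2** It is not determined by $P^*(a,i)$, although $I$ depends on each of $B,C$ given the other.
- **C3** It is determined by $P^*(a,i,m)$.
- **C4** Suppose instead that the parents of $Y$ are $A$ and a latent cause of $C$. Then it is determined by $P^*(a,i)$, although the rule is not.

None of the four cases is transportable in the worst-case sense. In C4, the usual requirement that $P(i|b,c)$ have full rank fails for every source.

This paper decides such questions from the diagram. In Sec. 3, we use c\*-components to define *visible* sets, and show that counting them gives the generic rank of a probability matrix. In Sec. 4, we characterize when one set of measurements can stand in for another. Although there may be exponentially many visible sets, only singletons need to be checked. In Sec. 5, we obtain a sound, complete and efficient test for transporting the effect of an unknown plan. All proofs are in the appendices.

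## 2 Preliminaries

We draw latent variables explicitly, so a diagram is a DAG and a bidirected edge stands for a latent common parent. Each variable $V$ has a finite number $k_V\ge2$ of values, and $k_{\mathbf S}=\prod_{V\in\mathbf S}k_V$. A *model* $\theta$ assigns a strictly positive table $K_V(v|pa_V)$ to every node, where $pa_V$ lists the parents of $V$. "Almost every" refers to Lebesgue measure on these tables. The sets $Pa(\mathbf S)$ and $An(\mathbf S)$ include $\mathbf S$. A *sink* of $\mathbf S$ is a node of $\mathbf S$ with no child in $\mathbf S$.

We use three standard facts.

1. A nonzero rational function of $\theta$ is nonzero almost everywhere.
2. Two sets are d-separated given a third if and only if the third separates them in the moral graph of the ancestors of all three [Lauritzen *et al.*, 1990].
3. For any DAG and any domain sizes, almost every model has exactly the conditional independences given by d-separation [Meek, 1995].

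In Secs. 3 and 4, $\mathcal D$ is any DAG on nodes $\mathbf N$, and $\mathbf Z,\mathbf W,\mathbf Y\subseteq\mathbf N$ may overlap.

**Definition 1 (C\*-components and c\*-factors, after CB).** The *c\*-components* of $\mathbf S\subseteq\mathbf N$, relative to $\mathbf Z$, are the connected components of the subgraph induced by $\mathbf S$ once edges out of $\mathbf Z$ are removed. The set $\mathbf S$ is *closed* if $Pa(\mathbf S)\subseteq\mathbf S\cup\mathbf Z$. For closed $\mathbf S$ and a function $f$ of $\mathbf S\cup\mathbf Z$, define the following function of $\mathbf z$:

$$Q_{\mathbf S}[f]=\sum_{\mathbf s\setminus\mathbf z}f\prod_{V\in\mathbf S}K_V. \tag{1}$$

The choice $f=1$ corresponds to CB's factor $Q[\mathbf S\cap\mathbf Z\,\|\,\mathbf S\setminus\mathbf Z]$.

A *contrast* is a nowhere-zero function of one variable that sums to zero. Contrasts span all zero-sum functions of that variable. For $\mathbf B\subseteq\mathbf Z$, let $\mathcal E_{\mathbf B}$ be the span of the products having one contrast for each variable in $\mathbf B$. The space of functions of $\mathbf z$ is the orthogonal sum of the $\mathcal E_{\mathbf B}$, and $\dim\mathcal E_{\mathbf B}=\prod_{B\in\mathbf B}(k_B-1)$.

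## 3 Visibility in Non-Markovian Models

Suppose a distribution is reweighted by an unknown function of $\mathbf Z$. The marginal of $\mathbf W$ reveals exactly the inner products of the weight with the space

$$\Lambda_{\mathbf Z}(\mathbf W)=\{Q_{\mathbf N}[h]: h\text{ a function of }\mathbf W\}.$$

Its dimension is the rank of the matrix with entries $P(\mathbf Z=\mathbf z,\mathbf W=\mathbf w)$. The following notion describes this rank graphically.

**Definition 2 (Visibility).** Let $\mathbf B\subseteq\mathbf Z$. A set $\mathbf S\subseteq\mathbf N$ is *$\mathbf B$-anchored for $\mathbf W$* if

1. every sink of $\mathbf S$ lies in $\mathbf W\cup\mathbf B$, and
2. every c\*-component of $\mathbf S$ contains a node of $\mathbf W\setminus\mathbf Z$.

Unions of such sets are again anchored, so there is a largest one, the *hull* $\mathbf H_{\mathbf W}(\mathbf B)$. The set $\mathbf B$ is *visible from $\mathbf W$* if

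$$\mathbf B\subseteq\mathbf W\cup Pa(\mathbf H_{\mathbf W}(\mathbf B)).$$

We write $\mathrm{Vis}_{\mathbf Z}(\mathbf W)$ for the set of $B\in\mathbf Z$ such that $\{B\}$ is visible.

Hulls grow with $\mathbf W$ and $\mathbf B$, so unions of visible sets are visible. Subsets of visible sets need not be. In Example 1, omit the arrows into $A$ and take $\mathbf Z=\{B,C\}$ and $\mathbf W=\{I\}$. The set $\{I,C\}$ is anchored exactly when $C$ is allowed as a sink. The visible sets are therefore $\emptyset$, $\{C\}$ and $\{B,C\}$.

Alg. 1 computes the hull, together with a linear operator on functions of $\mathbf z$.

> **Algorithm 1** Hull$(\mathcal D,\mathbf Z,\mathbf W,\mathbf B)$
>
> 1. Set $\mathbf S\leftarrow\mathbf N$ and let $L_{\mathbf B}$ be the identity.
> 2. *(Sum)* If $\mathbf S$ has a sink $V\notin\mathbf W\cup\mathbf B$: delete $V$, follow $L_{\mathbf B}$ by summation over $v$ if $V\in\mathbf Z$, and repeat step 2.
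> 3. *(Divide)* If a c\*-component $\mathbf C$ of $\mathbf S$ misses $\mathbf W\setminus\mathbf Z$: delete $\mathbf C$, follow $L_{\mathbf B}$ by division by $Q_{\mathbf C}[1]$, and go to step 2.
> 4. Return $\mathbf S$ and $L_{\mathbf B}$.

**Lemma 1 (Pruning).** *Alg. 1 returns $\mathbf H=\mathbf H_{\mathbf W}(\mathbf B)$, which is closed and contains $\mathbf W\setminus\mathbf Z$. The operator $L_{\mathbf B}$ is rational in $\theta$ and involves only tables of $An(\mathbf Z)$. For every function $h$ of $\mathbf W$,*

$$L_{\mathbf B}\,Q_{\mathbf N}[h]=Q_{\mathbf H}[h]. \tag{2}$$

If $\mathbf B$ is invisible, the right side of (2) does not depend on some variable of $\mathbf B$. This is a linear constraint on $\Lambda_{\mathbf Z}(\mathbf W)$. The next theorem shows that, generically and with large enough domains, there are no others.

**Theorem 1 (Rank).** *In every model,*

$$\dim\Lambda_{\mathbf Z}(\mathbf W)\le\sum_{\mathbf B\text{ visible from }\mathbf W}\ \prod_{B\in\mathbf B}(k_B-1). \tag{3}$$

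*If every variable outside $\mathbf Z$ has at least $k_{\mathbf Z\setminus\mathbf W}$ values, equality holds in almost every model.*

In Example 1, the matrix $P(i|b,c)$ thus has generic rank three, however many further values $I$ is given. The theorem also says which full-rank ("completeness") assumptions are compatible with a diagram.

**Corollary 1.** *The matrix $P(\mathbf w|\mathbf z)$ has rank $k_{\mathbf Z}$ for some model and some domain sizes outside $\mathbf Z$ if and only if $\mathrm{Vis}_{\mathbf Z}(\mathbf W)=\mathbf Z$.*

The alternation in Alg. 1 comes from Tian and Pearl [2002], and the hull is a relative of the intrinsic closure of Evans and Richardson [2019]. Counting interaction spaces at the uniform distribution follows Evans [2018], who determines the dimension of a latent-variable model. Theorem 1 instead gives the rank of a matrix within one distribution. For Gaussian models, ranks are given by trek separation [Sullivant *et al.*, 2010]. For discrete models, they have been related to the number of states of a d-separating set [Chen *et al.*, 2024], which does not account for the rank three above.

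## 4 Bridging Probabilistic Relations

Transport does not require recovering the whole weight. It requires that $\mathbf W$ reveal whatever matters to $\mathbf Y$.

**Definition 3 (Bridge).** $\mathbf W$ *bridges* $\mathbf Y$ over $\mathbf Z$ if, for every function $g$, there is a function $h$ with $E[g(\mathbf Y)|\mathbf Z]=E[h(\mathbf W)|\mathbf Z]$. Equivalently, $\Lambda_{\mathbf Z}(\mathbf Y)\subseteq\Lambda_{\mathbf Z}(\mathbf W)$.

Range conditions of this kind are known to identify functionals without full rank [Severini and Tripathi, 2006]. Our aim is to read them from the graph.

It is not enough to compare the sets visible from $\mathbf Y$ with those visible from $\mathbf W$. In Example 1, the sets visible from $M$ are $\emptyset$ and $\{C\}$, and both are visible from $I$. Yet $I$ generically fails to bridge $M$. The correct comparison is between $\mathbf W$ and $\mathbf W\cup\mathbf Y$, and it reduces to single variables.

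**Lemma 2 (Singletons).** *If $\mathbf W\subseteq\mathbf W'$ and $\mathrm{Vis}_{\mathbf Z}(\mathbf W)=\mathrm{Vis}_{\mathbf Z}(\mathbf W')$, then the same sets are visible from $\mathbf W$ and from $\mathbf W'$.*

Conversely, when a variable becomes visible from $\mathbf W$ and $\mathbf Y$ together, a single member of $\mathbf Y$ violates a constraint obeyed by $\mathbf W$.

**Lemma 3 (Witness).** *Let $B\in\mathrm{Vis}_{\mathbf Z}(\mathbf W\cup\mathbf Y)\setminus\mathrm{Vis}_{\mathbf Z}(\mathbf W)$, and let $L$ be the operator returned by Hull$(\mathcal D,\mathbf Z,\mathbf W,\{B\})$. For any domain sizes, there are a variable $Y\in\mathbf Y$, a function $f$ of $Y$, and a model in which $L\,Q_{\mathbf N}[f]$ depends on $b$.*

**Theorem 2 (Bridges).**

1. *If $\mathrm{Vis}_{\mathbf Z}(\mathbf W\cup\mathbf Y)=\mathrm{Vis}_{\mathbf Z}(\mathbf W)$ and every variable outside $\mathbf Z$ has at least $k_{\mathbf Z\setminus\mathbf W}$ values, then $\mathbf W$ bridges $\mathbf W\cup\mathbf Y$ in almost every model.*
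2. *If the two sets differ, then for any domain sizes there is a $Y\in\mathbf Y$ that $\mathbf W$ fails to bridge in almost every model.*

For instance, $B$ is visible from $\{I,M\}$ but from neither variable alone. This accounts for cases C1–C3.

## 5 Transporting Unknown Dynamic Plans

Let $\mathcal G$ be the source diagram, over observed variables $\mathbf V$ and latent variables $\mathbf U$. In the target, *actions* $A_1,\dots,A_m\in\mathbf V$ are drawn from an unknown plan $\sigma=(\sigma_j(a_j|\mathbf z_j))_{j\le m}$ with known *contexts* $\mathbf Z_j\subseteq\mathbf V$. All other tables are unchanged. The resulting distribution is $P^*=P^\sigma$.

The target diagram $\mathcal G^*$ is acyclic. It replaces the parents of each $A_j$ by $\mathbf Z_j$ and a selection node $T_j$. Let $\mathcal D$ be $\mathcal G$ without the arrows into actions, and put $\mathbf F_j=\mathbf Z_j\cup\{A_j\}$. We observe $P(\mathbf v)$ and $P^*(\mathbf w)$ with $\mathbf W\subseteq\mathbf V$, and seek $P^*(\mathbf y|\mathbf x)$ for disjoint $\mathbf X,\mathbf Y\subseteq\mathbf V$. We assume the following.

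- **Perfect recall.** Each action may read all earlier actions and contexts: $\mathbf F_j\subseteq\mathbf Z_{j+1}$. This is vacuous for $m=1$.
- **Known plans are identifiable.** For every given $\sigma$, both $P^\sigma(\mathbf w)$ and $P^\sigma(\mathbf x,\mathbf y)$ are identifiable from $P(\mathbf v)$ in $\mathcal G$.

The second assumption is the problem treated by Tian [2008] and in CB's Sec. 5. It holds, for example, whenever no action has a latent parent in $\mathcal G$.

**Definition 4 (Transportability at a source).** $P^*(\mathbf y|\mathbf x)$ is *transportable at $\theta$* if, for every model $\theta'$ of $\mathcal G$ with the same $P(\mathbf v)$ and all positive plans $\sigma,\sigma'$,

$$P_\theta^\sigma(\mathbf W)=P_{\theta'}^{\sigma'}(\mathbf W)\quad\Longrightarrow\quad P_\theta^\sigma(\mathbf Y|\mathbf X)=P_{\theta'}^{\sigma'}(\mathbf Y|\mathbf X).$$

Call the domain sizes *adequate* if, for each $j$, every non-action variable outside $\mathbf F_j$, latent or not, has at least $k_{\mathbf F_j\setminus\mathbf W}$ values. Adequate sizes exist because the $\mathbf F_j$ are nested. Under label shift with one feature, the requirement is that the feature have at least as many values as the label. The bound therefore cannot be lowered in general.

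> **Algorithm 2** GenericTransport$(\mathcal G^*,\mathbf Y,\mathbf X,\mathbf W)$
>
> 1. If $\mathbf Y$ is d-separated from $\{T_1,\dots,T_m\}$ given $\mathbf X$ in $\mathcal G^*$, return Invariant.
> 2. Put $\mathbf R=\mathbf X\cup\mathbf Y$. Working in $\mathcal D$, for each $j$ with $A_j\in An(\mathbf R)$:
>    - if $A_j\notin An(\mathbf W)$, return Fail;
>    - if $\mathrm{Vis}_{\mathbf Z_j}(\mathbf W\cup\mathbf R)\ne\mathrm{Vis}_{\mathbf Z_j}(\mathbf W)$, return Fail.
> 3. Return Linear.

In words, every action that affects the query variables must affect the measurements, and the query variables must expose no further variable of its context. Only the graph operations of Alg. 1 are needed. With $n$ nodes and $e$ edges, the running time is $O(mn^2(n+e))$.

**Theorem 3 (Completeness).** *The following are equivalent.*

- *(a) Alg. 2 does not fail.*
- *(b) For all adequate domain sizes, $P^*(\mathbf y|\mathbf x)$ is transportable at almost every source model.*
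- *(c) For some domain sizes, it is transportable on a set of source models of positive measure.*

*If the output is Invariant, the query has the same value under all positive plans. If it is Linear and the sizes are adequate, then for almost every source there is a function $h$, computable from $P(\mathbf v)$, such that*

$$P^\sigma(\mathbf x,\mathbf y)=\sum_{\mathbf w}h(\mathbf x,\mathbf y,\mathbf w)\,P^\sigma(\mathbf w)\qquad\text{for every plan }\sigma. \tag{4}$$

Thus, in this setting, nonlinear use of the target data identifies no additional query. Given the source, the target sample mean of $h(\mathbf x,\mathbf y,\mathbf W)$ is unbiased for $P^*(\mathbf x,\mathbf y)$. Genericity need not be taken on trust, since (4) is a linear system in $h$ whose solvability can be checked from $P(\mathbf v)$.

In case C4, adding $Y$ to $\{A,I\}$ leaves $B$ invisible, so the output is Linear. Explicitly, one solves $P(y,b,c|do(a))=\sum_i h(y,a,i)P(i,b,c)$ and obtains $P^*(y)=\sum_{a,i}h(y,a,i)P^*(a,i)$.

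**Example 2.** Consider two actions with $\mathbf Z_1=\emptyset$ and $\mathbf Z_2=\{A_1,C\}$, neither having a latent parent in the source. The shared mechanisms are

$$A_1\to C\leftarrow U\to Y\leftarrow A_2,\qquad\{C,A_2\}\to M,$$

with $U$ latent. Only $M$ is recorded in the target. The query $P^*(y)$ fails, because $A_1$ is visible from $\{M,Y\}$ but not from $M$. Now add the edge $U\to M$. Then $\{U,C,M\}$ is $\emptyset$-anchored for $\{M\}$, so $A_1$ is visible and the test succeeds. The extra confounding lets one marker reveal the effect of a plan none of whose actions or inputs was recorded.

**Corollary 2.** *A marginal $P^*(\mathbf y)$ satisfies the conditions of Theorem 3 if and only if all its marginals on at most two variables do.*

## 6 Conclusions

We gave a graphical formula for generic ranks (Thm. 1), a complete criterion for generic bridges (Thm. 2), and a complete test for transporting the effect of an unknown plan from almost every source (Alg. 2 and Thm. 3). Failure is conclusive even if the entire source model is known. For marginal queries, it is also conclusive without perfect recall. We have not characterized generic transportability for non-nested contexts, for target mechanisms that read latent variables, or for diagrams in which known plans are unidentifiable.

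## A Proofs for Section 3

In Appendices A and B, a node and its value share a lowercase letter.

### Proof of Lemma 1

Throughout Alg. 1, $\mathbf S$ contains every anchored set. Indeed, a deleted sink would be a forbidden sink of any subset containing it. Likewise, a subset meeting a deleted component would have a c\*-component missing $\mathbf W\setminus\mathbf Z$. The final $\mathbf S$ is anchored, so it is the hull.

No step deletes a node of $\mathbf W\setminus\mathbf Z$, or a node outside $\mathbf Z$ that has a remaining child. Hence $\mathbf S$ stays closed, as do its c\*-components.

When Divide is used, Sum does not apply. Every node of $\mathbf C\setminus\mathbf Z$ then has a child in $\mathbf S$, necessarily in $\mathbf C$. Consequently,

$$\text{every node of }\mathbf C\text{ has a directed path within }\mathbf C\text{ to }\mathbf C\cap\mathbf Z. \tag{5}$$

This proves the claim about tables.

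Call a variable of $\mathbf Z$ *live* if it has not been summed out. The variables of $\mathbf Z\cap(\mathbf B\cup\mathbf W\cup Pa(\mathbf S))$ are always live. Let $\ell$ be the operator of one step, and let $f$ be a function of $\mathbf S$ and the live variables. A Sum step at $v$ gives

$$\ell\,Q_{\mathbf S}[f]=Q_{\mathbf S\setminus\{v\}}\Big[\sum_vK_vf\Big]. \tag{6}$$

In a Divide step, the tables of $\mathbf C$ and of $\mathbf S\setminus\mathbf C$ share no variable outside $\mathbf Z$. If $f$ does not involve $\mathbf C\setminus\mathbf Z$ and $f'$ involves nothing else, then

$$\ell\,Q_{\mathbf S}[ff']=Q_{\mathbf S\setminus\mathbf C}\big[f\,Q_{\mathbf C}[f']/Q_{\mathbf C}[1]\big]. \tag{7}$$

Taking $f=h$ and $f'=1$ at every step gives (2). ∎

### Proof of Theorem 1 and Corollary 1

Let $r$ be the right side of (3).

*Upper bound.* For each invisible $\mathbf B$ and each $\chi$ in a basis of $\mathcal E_{\mathbf B}$, consider the functional $\varphi\mapsto\sum\chi\,L_{\mathbf B}\varphi$, summed over the live variables. It vanishes on $\Lambda_{\mathbf Z}(\mathbf W)$ by (2). There are $k_{\mathbf Z}-r$ such functionals.

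When all tables are uniform, the divisors are constant. The functionals are then nonzero multiples of $\varphi\mapsto\sum_{\mathbf z}\chi\varphi$, and so are linearly independent. By rationality they are independent almost everywhere. Thus (3) holds almost everywhere. It holds everywhere because having rank greater than $r$ is an open condition.

*Lower bound.* A set $\mathbf B$ is visible exactly when $\mathbf B\setminus\mathbf W$ is. Choose a basis $\chi_0=1,\chi_1,\dots,\chi_{s-1}$ of the sum of the $\mathcal E_{\mathbf B}$ over visible $\mathbf B\subseteq\mathbf Z\setminus\mathbf W$, where $\chi_\alpha$ is a product of contrasts over a set $\mathbf B_\alpha$. Then $r=s\,k_{\mathbf Z\cap\mathbf W}$ and $s\le k_{\mathbf Z\setminus\mathbf W}$. We may therefore suppose that every variable outside $\mathbf Z$ has $0,\dots,s-1$ among its values.

Add an auxiliary node $\omega$ with parents $\mathbf W$. For $\alpha\ge1$, let $\mathbf S_\alpha=\mathbf H_{\mathbf W}(\mathbf B_\alpha)\cup\{\omega\}$. This set is closed and forms a single c\*-component. Its sinks lie in $\mathbf B_\alpha\cup\{\omega\}$, and $\mathbf B_\alpha\subseteq Pa(\mathbf S_\alpha)$.

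Factor $\chi_\alpha=\prod_{v\in\mathbf S_\alpha}e_{v\alpha}$ as follows.

- Give the contrast of each $b\in\mathbf B_\alpha$ to $b$ if $b\in\mathbf S_\alpha$, and otherwise to a child of $b$ in $\mathbf S_\alpha$.
- For each $z\in(\mathbf Z\cap\mathbf S_\alpha)\setminus\mathbf B_\alpha$, give a contrast $\eta(z)$ to $z$ and give $1/\eta(z)$ to a child of $z$ in $\mathbf S_\alpha$.

Then $e_{v\alpha}$ depends only on $\mathbf Z\cap Pa(\{v\})$, and it sums to zero over $v$ when $v\in\mathbf Z$.

Let $d_{v\alpha}$ be the number of children of $v$ in $\mathbf S_\alpha$. For $t>0$, put

$$g_{v\alpha}=e_{v\alpha}\prod_{p\in pa_v\setminus\mathbf Z}\big(t\,1[p=\alpha]\big),$$

$$K_v=\begin{cases}k_v^{-1}\big(1+\sum_\alpha g_{v\alpha}\big),&v\in\mathbf Z,\\[3pt] 1[v=0]+\sum_\alpha t^{-d_{v\alpha}}\big(1[v=\alpha]-1[v=0]\big)g_{v\alpha},&v\in\mathbf N\setminus\mathbf Z,\end{cases}$$

where the sums run over those $\alpha\ge1$ with $v\in\mathbf S_\alpha$. These tables sum to one over $v$, though they may have negative entries. Set $h_0=1$ and $h_\beta=g_{\omega\beta}$ for $\beta\ge1$.

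Expand $Q_{\mathbf N}[h_\beta]$. Each term labels every node by $0$, for the first summand of its table, or by some $\alpha\ge1$. The node $\omega$ has label $\beta$. Within a term, the sums over the nodes $v\in\mathbf N\setminus\mathbf Z$ separate.

- If $v$ has label $0$, its sum is $1$ when all its children have label $0$, and is $0$ otherwise.
- If $v$ has label $\alpha\ge1$, its sum is $t^{\,i-d_{v\alpha}}$ when $i\ge1$ children have label $\alpha$ and the rest have label $0$. It is $0$ otherwise.

Always $i\le d_{v\alpha}$. So a term survives as $t\to\infty$ only if, for each $\alpha\ge1$, the nodes labelled $\alpha$ form a union of c\*-components of $\mathbf S_\alpha$. They must then be none or all of $\mathbf S_\alpha$. Every $\mathbf S_\alpha$ contains $\omega$, so exactly one term survives. It labels $\mathbf S_\beta$ by $\beta$ and all other nodes by $0$, or all nodes by $0$ if $\beta=0$. Hence

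$$Q_{\mathbf N}[h_\beta]\longrightarrow\chi_\beta/k_{\mathbf Z}.$$

Multiplying the $h_\beta$ by indicators of the values of $\mathbf Z\cap\mathbf W$ gives $r$ independent functions for large $t$. Some $r\times r$ minor of the matrix $P(\mathbf Z=\mathbf z,\mathbf W=\mathbf w)$ is therefore a nonzero polynomial on the affine space of normalized real tables. Positive tables form an open subset of this space, so the minor is nonzero in almost every model.

Finally, $r=k_{\mathbf Z}$ exactly when all subsets of $\mathbf Z$ are visible. By closure under unions, this happens exactly when all singletons are. Corollary 1 follows. ∎

## B Proofs for Section 4

### Proof of Lemma 2

Write $\mathbf H$ and $\mathbf H'$ for hulls with respect to $\mathbf W$ and $\mathbf W'$, and drop the subscript of Vis. For $c\in\mathbf Z$,

$$\mathbf H(\{c\})=\mathbf H(\emptyset)\quad\text{if }c\notin\mathbf H(\{c\})\ \text{ or }\ c\in\mathbf W\cup Pa(\mathbf H(\emptyset)). \tag{8}$$

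Indeed, in either case all sinks of $\mathbf H(\{c\})\supseteq\mathbf H(\emptyset)$ lie in $\mathbf W$. The same statement holds for $\mathbf H'$ and $\mathbf W'$.

Fix $\mathbf B\subseteq\mathbf Z$. Put $\mathbf J=\mathbf H'(\emptyset)$ and $\mathbf E=\mathbf H'(\mathbf B)\setminus\mathbf J$. Every $c\in\mathbf E\cap\mathbf Z$ has two properties.

**(i)** *If $c\in\mathbf W'\cup Pa(\mathbf J)$, then $c\in\mathbf W\cup Pa(\mathbf H(\emptyset))$.* Here $c\in\mathrm{Vis}(\mathbf W')=\mathrm{Vis}(\mathbf W)$. By (8), $\mathbf H(\{c\})\subseteq\mathbf H'(\{c\})=\mathbf J$, which omits $c$. Applying (8) again gives $\mathbf H(\{c\})=\mathbf H(\emptyset)$, and the claim follows.

**(ii)** *If $c\in\mathbf H'(\{c\})$, then $c\in\mathbf H(\{c\})$.* Again $c\in\mathrm{Vis}(\mathbf W)$. If the claim failed, (8) would give $c\in\mathbf W\cup Pa(\mathbf H(\emptyset))\subseteq\mathbf W'\cup Pa(\mathbf J)$. Then $c\in\mathbf H'(\{c\})=\mathbf J$, a contradiction.

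We show that the following set is $\mathbf B$-anchored for $\mathbf W$:

$$\mathbf S=\mathbf E\cup\mathbf H(\emptyset)\cup\bigcup_{c\in\mathbf E\cap\mathbf Z}\mathbf H(\{c\}).$$

*Sinks.* A sink of $\mathbf S$ outside $\mathbf E$ is a sink of one of the displayed hulls, so it lies in $\mathbf W$. Let $v\in\mathbf E\setminus\mathbf B$ be a sink of $\mathbf S$. Since $\mathbf H'(\mathbf B)$ is anchored, $v\in\mathbf W'\cup Pa(\mathbf J)$. Since $\mathbf J$ is closed and contains $\mathbf W'\setminus\mathbf Z$, we have $v\in\mathbf Z$. Now $v$ neither belongs to $\mathbf H(\emptyset)\subseteq\mathbf J$ nor has a child in $\mathbf H(\emptyset)\subseteq\mathbf S$. So (i) gives $v\in\mathbf W$.

*Components.* It suffices to connect each c\*-component $\mathbf C$ of $\mathbf E$ to $\mathbf W\setminus\mathbf Z$ within $\mathbf S$. In $\mathbf H'(\mathbf B)$, it is connected to $\mathbf W'\setminus\mathbf Z\subseteq\mathbf J$. Because $\mathbf J$ is closed, there is an edge $p\to v$ with $p\in\mathbf J\setminus\mathbf Z$ and $v\in\mathbf C$.

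A node of $\mathbf C\setminus\mathbf Z$ is outside $\mathbf W'\cup\mathbf B$ and has no child in $\mathbf J$, so it has a child in $\mathbf C$. Follow children from $v$ until the first node $c\in\mathbf Z$, possibly $v$ itself. The union of this path with $\mathbf J$ is $\{c\}$-anchored for $\mathbf W'$. By (ii), $c\in\mathbf H(\{c\})$, which provides the required connection.

Thus $\mathbf E\subseteq\mathbf H(\mathbf B)$. Suppose $\mathbf B$ is visible from $\mathbf W'$, and let $b\in\mathbf B$. Either $b\in Pa(\mathbf E)$, or $b\in\mathbf W'\cup Pa(\mathbf J)$ and hence $b\in\mathrm{Vis}(\mathbf W')=\mathrm{Vis}(\mathbf W)$. In both cases $b\in\mathbf W\cup Pa(\mathbf H(\mathbf B))$. So $\mathbf B$ is visible from $\mathbf W$. The converse is monotonicity. ∎

### Proof of Lemma 3

Let $\mathbf N=\mathbf S_0\supset\dots\supset\mathbf S_q=\mathbf H$ be the run of Alg. 1. By hypothesis, $b\notin\mathbf W\cup Pa(\mathbf H)$.

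**Step 1: a chain from $\mathbf Y$ to $b$.** Start with $\mathbf Y_0=\mathbf Y$, and obtain $\mathbf Y_{i+1}$ from $\mathbf Y_i$ as follows.

- If the step sums out $v\in\mathbf Y_i$, replace $v$ by its parents.
- If it divides out $\mathbf C$ and $\mathbf Y_i$ meets $\mathbf C\setminus\mathbf Z$, replace the nodes of that intersection by $\mathbf Z\cap Pa(\mathbf C)$.
- Otherwise change nothing.

Let $\mathbf J_i=\mathbf H_{\mathbf W\cup\mathbf Y}(\{b\})\cap\mathbf S_i$. We claim that $\mathbf J_i$ is $\{b\}$-anchored for $\mathbf W\cup\mathbf Y_i$, and that $b\in\mathbf Y_i\cup Pa(\mathbf J_i)$. This holds for $i=0$. The node $b$ is never removed from $\mathbf Y_i$, and a step that deletes no node of $\mathbf J_i$ preserves the claim.

If a Sum step deletes $v\in\mathbf J_i$, then $v$ is a sink of $\mathbf J_i$ outside $\mathbf W\cup\{b\}$, so $v\in\mathbf Y_i$. Every new sink is a parent of $v$. Every remaining piece of its component contains a parent of $v$ outside $\mathbf Z$. All parents of $v$ belong to $\mathbf Y_{i+1}$, so both parts of the claim persist.

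If a Divide step meets $\mathbf J_i$, then $\mathbf J_i\cap\mathbf C$ is a union of c\*-components of $\mathbf J_i$. It misses $\mathbf W\setminus\mathbf Z$, so it meets $\mathbf Y_i\setminus\mathbf Z$. Hence $\mathbf Y_{i+1}\supseteq\mathbf Z\cap Pa(\mathbf C)$. This set contains all new sinks, and contains $b$ if $b\in Pa(\mathbf J_i\cap\mathbf C)$. The other components are unchanged, so the claim persists.

Since $b\notin Pa(\mathbf H)$, we conclude that $b\in\mathbf Y_q$. Tracing the replacements backwards gives nodes $y_i\in\mathbf Y_i$ with $y_q=b$, such that each step is of one of three types:

1. $y_{i+1}=y_i$, and this node is neither summed out nor in the deleted $\mathbf C\setminus\mathbf Z$;
2. $y_i$ is summed out and $y_{i+1}$ is one of its parents;
3. $\mathbf C$ is divided out, $y_i\in\mathbf C\setminus\mathbf Z$, and $y_{i+1}\in\mathbf Z\cap Pa(\mathbf C)$.

**Step 2: a model that carries dependence along the chain.** Call $f$ *$i$-admissible* if $f=\prod_uf_u$, where $u$ ranges over $y_i$ and the variables live at time $i$, each $f_u$ is a nowhere-zero function of $u$, and $f_{y_i}$ is nonconstant. We prove the following by downward induction on $i$:

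> For every $i$-admissible $f$, there are positive tables on $\mathbf S_i$ for which the remaining steps map $Q_{\mathbf S_i}[f]$ to a function that depends on $b$.

For $i=q$, we have $Q_{\mathbf H}[f]=f\,Q_{\mathbf H}[1]$. The second factor is positive and free of $b$, so the statement holds.

Consider a step of type 1. If it is a Divide step, (7) leaves $f$ unchanged. If it sums out $v$, choose $K_v$ to ignore its parents and satisfy $\sum_vK_vf_v\ne0$, reading $f_v=1$ when $v\notin\mathbf Z$. Then (6) replaces $f_v$ by a nonzero constant. In both cases the induction hypothesis applies.

For types 2 and 3, write $y=y_i$, $y'=y_{i+1}$ and $f=f^\circ f_y$. The step produces $Q_{\mathbf S_{i+1}}[f^\circ\psi]$, where respectively

$$\psi=\sum_yK_yf_y\qquad\text{or}\qquad\psi=Q_{\mathbf C}[f_y]/Q_{\mathbf C}[1].$$

Let $\Psi$ be the span of these functions over all positive choices of the deleted tables. The later steps are linear and do not involve those tables. It therefore suffices to find $\psi\in\Psi$ such that $f^\circ\psi$ is $(i+1)$-admissible.

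Tables that ignore their parents show that $1\in\Psi$. This settles the case where $f^\circ$ depends on $y'$, so assume that it does not.

For type 2, take $K_y=k_y^{-1}+\varepsilon\eta(y)\eta'(y')$ with small $\varepsilon>0$ and contrasts satisfying $\sum_y\eta f_y\ne0$. This shows that $\eta'\in\Psi$, as required.

For type 3, $\Psi$ is invariant under permuting the values of each variable in $\mathbf Z'=\mathbf Z\cap Pa(\mathbf C)$. The spaces $\mathcal E_{\mathbf B}$ with $\mathbf B\subseteq\mathbf Z'$ are pairwise non-isomorphic irreducible representations of this product of symmetric groups. So $\Psi$ is a sum of some of them. If some $\psi$ depends on $y'$, then $\Psi$ contains a product of contrasts over a set containing $y'$, and we are done.

To find such a $\psi$, consider the DAG on $Pa(\mathbf C)$ formed by the edges pointing into $\mathbf C$. In this DAG, $\psi=E[f_y|\mathbf Z']$, and every node is an ancestor of $\mathbf Z'$ by (5). Since $\mathbf C$ is a c\*-component, some path joins $y$ to $y'$ without using an edge out of $\mathbf Z'\setminus\{y'\}$. Each interior node of this path that lies in $\mathbf Z'$ is a collider, and a moral edge bypasses it. Thus $y$ and $y'$ are d-connected given $\mathbf Z'\setminus\{y'\}$.

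By Meek's theorem, $P(y|\mathbf z')$ depends on $y'$ for some positive tables. Since $f_y$ is nonconstant, so does $E[f_y|\mathbf z']$ after a suitable permutation of the values of $y$ in those tables. This completes the induction. At $i=0$, take $f$ to be a contrast of $y_0\in\mathbf Y$. ∎

### Proof of Theorem 2

In part 1, Lemma 2 shows that the spaces $\Lambda_{\mathbf Z}(\mathbf W)\subseteq\Lambda_{\mathbf Z}(\mathbf W\cup\mathbf Y)$ have the same bound (3). The smaller space attains it almost everywhere, so the two coincide.

In part 2, take $b$, $L$ and $f$ from Lemma 3. Choose assignments $\mathbf z^1,\mathbf z^2$ that differ only at $b$ and witness the dependence, and set

$$\lambda(\varphi)=(L\varphi)(\mathbf z^1)-(L\varphi)(\mathbf z^2). \tag{9}$$

By (2), $\lambda$ vanishes on $\Lambda_{\mathbf Z}(\mathbf W)$ in every model. But $\lambda(Q_{\mathbf N}[f])$ is a nonzero rational function of the model, and so is nonzero almost everywhere. ∎

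## C Proofs for Section 5

Ancestors, descendants and visibility refer to $\mathcal D$, in which the actions have no parents. Since $\mathcal G^*$ is acyclic, $A_j$ has no descendant in $\mathbf Z_j$.

**Lemma 4 (Roots).** *Let $A\notin\mathbf Z$ have no parents and no descendant in $\mathbf Z$. For $\mathbf B\subseteq\mathbf Z$, the following are equivalent:*

1. *$\mathbf B$ is visible from $\mathbf W$ relative to $\mathbf Z$;*
2. *$\mathbf B$ is visible from $\mathbf W\setminus\{A\}$ relative to $\mathbf Z$ after $A$ is deleted from the graph;*
3. *$\mathbf B$ is visible from $\mathbf W$ relative to $\mathbf Z\cup\{A\}$.*

*Relative to $\mathbf Z\cup\{A\}$, the set $\mathbf B\cup\{A\}$ is visible exactly when $\mathbf B$ is visible and $A\in An(\mathbf W)$.*

*Proof.* A set omitting $A$ is anchored in one of the three senses exactly when it is anchored in the others. In the third sense no anchored set contains $A$, which would form a component by itself.

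In the first sense, deleting $A$ from an anchored set creates no sink. Each remaining piece of its component contains a child of $A$. From that child, a directed path outside $\mathbf Z$ leads to a sink, which must lie in $\mathbf W\setminus\mathbf Z$. The set therefore stays anchored, and its members and parents in $\mathbf Z$ are unchanged. This proves the equivalence.

The same path argument shows that $A\in An(\mathbf W)$ whenever $A$ has a child in a hull. Conversely, a directed path from a child of $A$ to $\mathbf W$ is $\emptyset$-anchored. This gives the last statement. ∎

### Linearization

Let $\pi=(\pi_j(a_j))_j$ be a positive plan that ignores its contexts. Together with the non-action tables of $\theta$, it forms a model of $\mathcal D$. Expectations and the spaces $\Lambda$ below refer to this model. By Fubini's theorem, a property of almost every model of $\mathcal D$ holds, for almost every $\theta$, with some $\pi$.

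Define

$$\Delta_j=\Big\{\delta(\mathbf z_j,a_j):\sum_{a_j}\pi_j\delta=0\Big\},\qquad\Delta=\sum_j\Delta_j,\qquad\ker(\mathbf S)=\{\delta:E[\delta|\mathbf S]=0\}.$$

For a plan $\sigma$, let $g_0=1$ and $g_j=\prod_{i\le j}\sigma_i/\pi_i$. Then $P^\sigma=P^\pi g_m$. By perfect recall, $g_j-g_{j-1}\in\Delta_j$, so $g_m\in1+\Delta$.

Conversely, let $g=1+\delta_1+\dots+\delta_m$ be positive, with $\delta_j\in\Delta_j$. Its partial sums satisfy $g_{j-1}=\sum_{a_j}\pi_jg_j$, so they are positive. Then $\sigma_j=\pi_jg_j/g_{j-1}$ defines a plan with $P^\sigma=P^\pi g$. Positive plans thus correspond to the positive elements of $1+\Delta$. This is the convexity that underlies Kuhn's [1953] theorem on perfect recall.

If Alg. 2 returns Invariant, encode any two positive plans by binary selection nodes. D-separation shows that they give the same $P^*(\mathbf y|\mathbf x)$, which is then identifiable by assumption. For the rest of the proof, suppose that step 1 of the algorithm does not return.

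**Lemma 5.** *For almost every $\theta$ and every $\pi$, the query is transportable at $\theta$ if and only if*

$$\Delta\cap\ker(\mathbf W)\subseteq\ker(\mathbf R). \tag{10}$$

*Proof.* Since known plans are identifiable, it suffices to take $\theta'=\theta$ in Definition 4. Under (10), two plans that agree on the distribution of $\mathbf W$ agree on that of $\mathbf R$, so the query is transportable.

For the converse, apply Meek's theorem to $\mathcal G^*$ with binary selection nodes. It gives a model and two positive plans with different values of $P^\sigma(\mathbf y|\mathbf x)$ for some $\mathbf x,\mathbf y$. Relabelling values moves $\mathbf x$ to any prescribed assignment. By rationality, for almost every $\theta$ and every $\mathbf x$, some $P^\sigma(\mathbf y|\mathbf x)$ is nonconstant in $\sigma$.

Fix such a $\theta$ at which the query is transportable, and let $\delta\in\Delta\cap\ker(\mathbf W)$. For any positive plan $\sigma$ with weight $g$, and small $\varepsilon$, the weight $g+\varepsilon\delta$ gives the same distribution of $\mathbf W$. It must give the same conditional distribution, so

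$$E[\delta\,1_{\mathbf x,\mathbf y}]=P^\sigma(\mathbf y|\mathbf x)\,E[\delta\,1_{\mathbf x}].$$

Varying $\sigma$ forces $E[\delta\,1_{\mathbf x}]=0$. Hence $E[\delta\,1_{\mathbf x,\mathbf y}]=0$ for all $\mathbf x,\mathbf y$. ∎

### Proof of Theorem 3

**(a) ⇒ (b).** First, $\Lambda_{\mathbf F_j}(\mathbf W)$ attains the bound (3) in almost every model. Adequacy gives the size hypothesis of Theorem 1 except at later actions, which have no parents and no descendant in $\mathbf F_j$. By Lemma 4, deleting them does not change the bound. A model of the smaller graph that attains the bound extends to $\mathcal D$ by ignoring those actions. Some minor of the required size is therefore nonzero, and hence nonzero almost everywhere. Fix a model in which all $m$ bounds are attained.

Next, let $\delta\in\ker(\mathbf W)$ be a function of $\mathbf F_j$. We show that its average $\sum_{a_j}\pi_j\delta$ also lies in $\ker(\mathbf W)$. If $A_j\notin An(\mathbf W)$, this follows because $A_j$ is independent of $(\mathbf Z_j,\mathbf W)$. Otherwise, put $\Lambda'=\Lambda_{\mathbf Z_j}(\mathbf W\cup\{A_j\})$. Fixing the value of $A_j$ shows that

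$$\Lambda_{\mathbf F_j}(\mathbf W)\subseteq\mathbb R^{k_{A_j}}\otimes\Lambda'.$$

By Lemma 4, the bound for the left side is $k_{A_j}$ times the bound for $\Lambda'$. The inclusion is therefore an equality. So $\delta\in\ker(\mathbf W)$ exactly when every slice $\delta(\cdot,a_j)$ is orthogonal to $\Lambda'$, and averaging preserves this property.

Now let $\delta_1+\dots+\delta_m\in\ker(\mathbf W)$ with $\delta_j\in\Delta_j$. Averaging over $a_m,a_{m-1},\dots$ shows that each partial sum, and hence each $\delta_j$, lies in $\ker(\mathbf W)$. There are two cases.

- If $A_j\notin An(\mathbf R)$, then $A_j$ is independent of $(\mathbf Z_j,\mathbf R)$, so $\delta_j\in\ker(\mathbf R)$.
- Otherwise both tests of Alg. 2 were passed at $j$. By Lemmas 2 and 4, the same subsets of $\mathbf F_j$ are visible from $\mathbf W$ and from $\mathbf W\cup\mathbf R$. Thus $\Lambda_{\mathbf F_j}(\mathbf W\cup\mathbf R)=\Lambda_{\mathbf F_j}(\mathbf W)$, and again $\delta_j\in\ker(\mathbf R)$.

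This proves (10), and hence (b).

Elements of $\Delta$ have mean zero, so $(\mathbb R1+\Delta)\cap\ker(\mathbf W)=\Delta\cap\ker(\mathbf W)$. By (10), on $\mathbb R1+\Delta$ each functional $g\mapsto E[g\,1_{\mathbf x,\mathbf y}]$ is a linear combination of the functionals $g\mapsto E[g\,1_{\mathbf w}]$. This is (4). Every plan is a mixture of deterministic plans, so $h$ can be found by imposing (4) on those finitely many plans. The coefficients of this system are identifiable from $P(\mathbf v)$.

**(b) ⇒ (c).** Adequate sizes exist.

**(c) ⇒ (a).** Suppose Alg. 2 fails at $A=A_j\in An(\mathbf R)$, with context $\mathbf Z=\mathbf Z_j$. Fix arbitrary domain sizes. Let $\chi(a)=\eta(a)/\pi_j(a)$ for a contrast $\eta$. We construct $\delta=\chi(a)\delta_0(\mathbf z)\in\Delta_j\cap\ker(\mathbf W)$ as follows.

- If $A\notin An(\mathbf W)$, take $\delta_0=1$. Then $\delta\in\ker(\mathbf W)$ by independence.
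- Otherwise the visibility test fails. By Lemma 4, it also fails with $\mathbf W\cup\{A\}$ in place of $\mathbf W$. Take the corresponding functional (9) and write it as $\lambda(\varphi)=\sum_{\mathbf z}\delta_0\varphi$. Then $E[\delta_0|\mathbf W,A]=0$, so $\delta\in\ker(\mathbf W)$.

In both cases $\delta_0$ is rational in the model and involves only tables of $An(\mathbf Z)$, by Lemma 1. Also, $E[\delta_0f]\ne0$ for some function $f$ of $\mathbf R$ in some model; in the first case, take $f=1$. Fix that model. We will change some of its tables to obtain $\delta\notin\ker(\mathbf R)$.

Let $\mathbf M$ be the set of proper descendants of $A$ in $An(\mathbf R)$, and put $\mathbf R'=(\mathbf R\cup Pa(\mathbf M))\setminus\mathbf M$. This set consists of $A$ and non-descendants of $A$. Neither $\delta$ nor the distribution of $(\mathbf Z,\mathbf R')$ involves the tables of $\mathbf M$. For a function $g$ of $\mathbf R$, put

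$$\tilde g=\sum_{\mathbf m}g\prod_{V\in\mathbf M}K_V .$$

Then $\tilde g$ is a function of $\mathbf R'$, and $E[\delta g]=E[\delta\tilde g]$.

As $g$ and the tables of $\mathbf M$ vary, the functions $\tilde g$ span all functions of $\mathbf R'$. To see this, start from $\mathbf R$ and replace the nodes of $\mathbf M$ by their parents in reverse topological order. Each $V\in\mathbf M$ is in the current set when its turn comes. Take $K_V=k_V^{-1}+\varepsilon\eta_V(v)u(pa_V)$, with $\eta_V$ a contrast and $u$ arbitrary. For any function $g'$ of the other current variables, $\sum_vK_V\eta_Vg'$ is a nonzero multiple of $ug'$. These products span all functions of the next set.

Now let $\bar f=\sum_a\pi_j(a)\tilde f$, computed in the fixed model. Since $A$ is independent of its non-descendants,

$$E[\delta\,\chi\bar f]=E[\chi^2]\,E[\delta_0\bar f]=E[\chi^2]\,E[\delta_0f]\ne0.$$

The function $\chi\bar f$ is a linear combination of functions $\tilde g$. So $E[\delta g]\ne0$ for some $g$ and some positive tables on $\mathbf M$. For this $g$, the quantity $E[\delta g]$ is a nonzero rational function of the model. Hence (10) fails almost everywhere, and by Lemma 5 the query is non-transportable at almost every $\theta$. This rules out (c). ∎

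The last argument compares two plans under one source model, so it does not use identifiability of known plans. When $\mathbf X=\emptyset$, the two plans can be $\pi$ and the plan obtained by replacing $\pi_j$ with $\pi_j(1+\varepsilon\delta)$, so perfect recall is not used either.

### Proof of Corollary 2

For $\mathbf X=\emptyset$, step 1 of Alg. 2 returns exactly when no action lies in $An(\mathbf Y)$, in which case step 2 is vacuous. So only step 2 matters. If $\mathbf Y$ passes it, every subset passes by monotonicity.

Suppose $\mathbf Y$ fails at $j$, and choose $Y_1\in\mathbf Y$ with $A_j\in An(\{Y_1\})$. If the ancestor test failed, then $\{Y_1\}$ fails. Otherwise, apply part 2 of Theorem 2 with large domains to obtain a $Y_2\in\mathbf Y$ that $\mathbf W$ fails to bridge over $\mathbf Z_j$ almost everywhere. By part 1, $\mathrm{Vis}_{\mathbf Z_j}(\mathbf W\cup\{Y_2\})\ne\mathrm{Vis}_{\mathbf Z_j}(\mathbf W)$. Hence $\{Y_1,Y_2\}$ fails. ∎
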